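# Unary negation fragment with data from powers of finite algebras: order is the only obstacle to finite models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Danielski and Kieroński proved that the unary negation fragment with any number of equivalence relations has the finite model property. An equivalence tests hidden data values for equality. We determine how far this theorem extends when the values come from powers of finite algebras and may be compared, coordinatewise, by every invariant relation. The finite model property holds if and only if none of the algebras has a non-symmetric invariant preorder on a subset of its domain. For the $d$-dimensional guarded negation fragment, with comparisons kept out of guards, the criterion is the same with tuples of length at most $d$ in place of elements. For every $d$ we construct an algebra for which the property holds in dimension $d$ and fails in dimension $d+1$. We also show that finite satisfiability is decidable for all these logics.

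## 1 Introduction

The unary negation fragment, UNFO [9], and the guarded negation fragment, GNFO [4], contain both modal logic and conjunctive queries, and both have the finite model property. This property is sensitive to constraints on the interpretation of symbols. One transitive relation destroys it. In contrast, Danielski and Kieroński [10] showed that UNFO keeps it in the presence of arbitrarily many equivalences. They proved the same for the one-dimensional part of BGNFO, the variant of GNFO in which constrained symbols are not used as guards.

The size and complexity bounds of [10] are essentially tight, so the room for improvement lies in the scope of the theorem. Which constraints can take the place of equivalences? And can the restriction to dimension one always be dropped?

We study these questions for the following family of constraints. Fix a finite algebra $\mathbf B$. Every element of a structure carries a hidden vector over $B$, of unrestricted length. For each relation invariant under the operations of $\mathbf B$, a sentence may use a symbol which tests that relation in all coordinates. It may use any number of such attributes, over different algebras. The two-element Boolean algebra yields equivalences, and the two-element lattice yields preorders.

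In this paper we find the exact boundary of the finite model property in this family. A non-symmetric invariant preorder on $d$-tuples gives a $d$-dimensional sentence which has only infinite models. We prove that when there is no such preorder, every satisfiable $d$-dimensional sentence has a finite model. The table shows whether the property holds in some cases.

| Algebra | Typical constrained relation | UNFO, dimension 1 | Dimension 2, full BGNFO |
|---|---|---|---|
| $(\{0,1\};\wedge,\neg)$ | equivalence | yes [10] | yes |
| $(\mathbb Z_m;\,x-y+z)$ | linear equation between vectors | yes | yes |
| $(\{0,1\};\neg)$ | betweenness in a hypercube | yes | no |
| $(\{1,2,3\};\text{ all permutations})$ | different colours in each of a set of 3-colourings | yes | no |
| $(\{0,1\};\wedge,\vee)$ | preorder | no | no |

Thus one-dimensionality can be dropped for equivalences, but not in general. We show that for every $d$ the property can be lost exactly in the step from dimension $d$ to dimension $d+1$.

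The proof also shows that finite satisfiability is decidable over all finite algebras. As special cases this covers full BGNFO with equivalences and with transitive relations, which were left open in [10] and [11].

Two limitations should be stated. We prove no counterpart of the doubly exponential bounds of [10]. Also, the necessity of our criterion relies on all invariant relations being available. If only some are, we claim only sufficiency.

The difficulty lies in folding a tree-like model into a finite one. For equivalences it is enough to control short cycles of classes. For linear equations, folding may produce a system with more equations than unknowns, whose consequences depend on the whole structure. We therefore construct the finite structure together with its data. The construction alternates between a random phase, which makes the data generic, and a forgetting phase, which leaves so few possible data vectors that a union bound applies.

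**Related work.** The closest work is [10], and we take two ideas from it. One is an induction in which the constraints are treated in cyclic order, each inside pieces where it becomes simpler. The other is to close a structure by identifying leaves of components with roots of components. Our covers are relatives of the finite covers in [5, 16], which control short cycles rather than solutions of constraint systems. Unrestricted satisfiability of BGNFO with transitive relations is decided in [1]. A classification of finite controllability along another axis, the shape of path queries, is given in [12]. Our attributes are concrete domains in the sense of description logic [2].

Describing finite satisfiability by a condition on infinite trees goes back to Bojańczyk [8], and is also done in [6, 11]. Our condition is related to the capacity of plays in population control [7]. The forgetting phase uses coalescence of random maps, as in [17], and our shifting argument is in the style of [3]. For other probabilistic proofs of finite model properties see [13, 14]. The link between preorders and $n$-permutability is due to Hagemann and Mitschke [15].

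**Organization of the paper.** Section 2 sets up the notions we use. Section 3 states the classification and proves its negative part. Sections 4 and 5 prove a theorem on finite covers of graphs, first in a special case and then in general. Section 6 derives the positive part and decidability. Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Logics and structures

A relation on the domain $B$ of an algebra $\mathbf B$ is *invariant* if it is closed under the operations of $\mathbf B$, applied coordinatewise. Relations defined from invariant ones using equality, conjunction and existential quantification are invariant.

Signatures are finite and relational, with positive arities, and have the form $\sigma=\sigma_{\rm base}\cup\sigma_1\cup\dots\cup\sigma_k$, a disjoint union. Each $\sigma_j$ comes with a finite algebra $\mathbf B_j$, and each $R\in\sigma_j$ names an invariant relation $R^{\mathbf B_j}$.

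Let $\mathfrak A$ be a $\sigma$-structure with domain $A$. A non-empty set $V$ of *valuations* $v:A\to B_j$ *induces* the $\sigma_j$-relations of $\mathfrak A$ if, for all $R\in\sigma_j$ and all $\bar a$,
$$\mathfrak A\models R(\bar a)\iff v(\bar a)\in R^{\mathbf B_j}\text{ for every }v\in V .$$
The hidden vector of $a$ is $(v(a))_{v\in V}$. The structure is *admissible* if such a set exists for each $j$. By a *model* we always mean an admissible one.

For example, if $|B_j|\ge2$, a symbol naming the equality of $B_j$ ranges over all equivalences. To obtain a given equivalence, take the characteristic functions of its classes.

The formulas of BGNFO are given by
$$\varphi::=R(\bar x)\mid x=y\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid\gamma\wedge\neg\varphi ,$$
where the *guard* $\gamma$ is a base atom or an equality which contains all free variables of the negated formula. UNFO is the fragment whose guards all have the form $x=x$. We omit such guards, and use $\forall$ and $\to$ as abbreviations. A formula is in $\mathrm{BGNFO}_d$, or is *$d$-dimensional*, if each maximal block of quantifiers leaves at most $d$ variables free.

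For one of these logics $\mathcal L$ and a class $\mathcal K$ of finite algebras, $\mathcal L+\mathcal K$ consists of the $\mathcal L$-sentences over signatures whose algebras all lie in $\mathcal K$. An algebra may be used several times. The logic has the *finite model property* if each of its sentences which has a model has a finite model.

### 2.2 Orderless algebras

We regard a binary relation on $B^n$ as a $2n$-ary relation on $B$.

**Definition 2.1.** A finite algebra is *$d$-orderless* if, for every $n\le d$, every invariant preorder on a subset of $B^n$ is symmetric.

A relation $\rho\subseteq S\times S'$ is *subdirect* if it projects onto both $S$ and $S'$. It is *full* if it equals $S\times S'$.

**Lemma 2.2.** *Let $\mathbf B$ be $d$-orderless and let $D\subseteq B^n$, where $n\le d$. Every invariant, transitive and subdirect $\theta\subseteq D\times D$ is an equivalence on $D$.*

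*Proof.* The restriction of $\theta$ to $D_0=\{a: a\,\theta\,a\}$ is an invariant preorder, so it is symmetric. Let $a\in D$. Following predecessors and successors in the finite set $D$, we find $a_0,a_1\in D_0$ with $a_0\,\theta\,a\,\theta\,a_1$. Then $a_0\,\theta\,a_1$, so $a\,\theta\,a_1\,\theta\,a_0\,\theta\,a$. Hence $D_0=D$. ∎

Ternary terms $p_1,\dots,p_m$ are *Hagemann–Mitschke terms* for $\mathbf B$ if $\mathbf B$ satisfies
$$x=p_1(x,y,y),\qquad p_i(x,x,y)=p_{i+1}(x,y,y)\ \ (i<m),\qquad p_m(x,x,y)=y .$$
Such terms exist exactly when $\mathbf B$ generates a congruence $n$-permutable variety for some $n$ [15]. The next lemma is essentially from [15].

**Lemma 2.3.** *A finite algebra is $d$-orderless for all $d$ if and only if it has Hagemann–Mitschke terms.*

*Proof.* Suppose the terms exist, $\theta$ is an invariant preorder, and $a\,\theta\,b$. Then $p_i(a,a,b)\,\theta\,p_i(a,b,b)$ for each $i$. These pairs form a chain from $b$ to $a$, so $b\,\theta\,a$.

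Conversely, view the binary term operations as tuples of length $|B|^2$. The pairs $(p(x,x,y),p(x,y,y))$, for ternary terms $p$, form a reflexive invariant relation on them, which contains $(x,y)$. Its transitive closure is one of its powers, hence an invariant preorder, hence symmetric. A chain from $y$ to $x$, read backwards, gives the terms. ∎

### 2.3 Normal form

A sentence is in *normal form* if it has the shape
$$\exists\bar y\,\varphi_0(\bar y)\ \wedge\ \bigwedge_{i=1}^m\forall\bar x\,\bigl(G_i(\bar x)\to\exists\bar y\,\varphi_i(\bar x,\bar y)\bigr)\ \wedge\ \forall\bar z\,\neg\psi(\bar z),\tag{1}$$
where the $G_i$ are base symbols, and $\psi$ and the $\varphi_i$ are quantifier-free BGNFO formulas.

**Lemma 2.4.** *From a BGNFO sentence one can compute a normal form sentence, with additional base symbols, which has models on the same domains. The $G_i$ have arity at most $d$ if the sentence is $d$-dimensional, and are unary if it is in UNFO.*

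*Proof.* This is the usual renaming of subformulas. Take an innermost subformula $\gamma\wedge\neg\xi$ with a quantifier in $\xi$, and a maximal subformula $\chi$ of $\xi$ which starts with a quantifier. Let $\bar x$ list the free variables of $\chi$. If there are none, let $\bar x$ be one variable of $\gamma$. No quantifier inside $\chi$ is negated, so $\chi$ is equivalent to some $\exists\bar y\,\chi'$, with $\bar y$ fresh and $\chi'$ quantifier-free.

Replace $\chi$ by a fresh base atom $G(\bar x)$. Record the axiom $\forall\bar x(G(\bar x)\to\exists\bar y\,\chi')$ and the universal closure of $\neg(\gamma\wedge\neg G(\bar x)\wedge\chi')$. These axioms hold when $G$ is interpreted by $\chi$. Conversely, they make $G$ and $\chi$ equivalent wherever $\gamma$ holds. The length of $\bar x$ obeys the stated bounds.

When no step applies, the remaining sentence is equivalent to an existential one. Finally, merge the universal axioms into one. ∎

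The following lemma is proved by an immediate induction on $\psi$.

**Lemma 2.5.** *Let $\psi$ be a quantifier-free BGNFO formula, let $\mathfrak A\models\psi(\bar a)$, and let $g$ map the entries of $\bar a$ into $\mathfrak A'$. Suppose that $g$ preserves the atoms of $\psi$ which are true at $\bar a$. Suppose also that $g$ is a partial isomorphism on the arguments of each guard of $\psi$ which is true at $\bar a$. Then $\mathfrak A'\models\psi(g(\bar a))$.*

### 2.4 Covers and systems

A *graph* is a directed multigraph with finite out-degrees and with a root from which all nodes are reachable. A *cover* of a graph $P$ is a graph $M$ with a root-preserving morphism $p:M\to P$ which maps the edges leaving each node $u$ bijectively to those leaving $p(u)$. The image of a node, edge or path is its *type*. We write $u\cdot w$ for the end of the path of type $w$ which starts at $u$.

The *unraveling* $T(P)$ is the tree of paths from the root. It is a cover of $P$, and every cover of $P$ has the same unraveling.

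A *system* on $P$ assigns a finite non-empty set $S_q$ of *states* to each node $q$, and a subdirect relation $\rho_e\subseteq S_q\times S_{q'}$ to each edge $e:q\to q'$. For a path $w$, let $\rho_w$ be the composition of the relations along $w$, written from left to right. It is subdirect, and it is full whenever the relation of some subpath is full.

A *solution* on a cover, or on any directed graph typed by $P$, assigns states $s(u)\in S_{p(u)}$ so that $(s(u),s(u'))\in\rho_e$ for each edge $u\to u'$ of type $e$. On a tree, a solution along a path extends to the whole tree, by subdirectness. So on $T(P)$ every pair in $\rho_w$ is taken at $(u,u\cdot w)$ by some solution.

**Definition 2.6.** A system on a finite graph is *reversible* if, for every closed path $w$ such that $\rho_w$ is idempotent, $\rho_w$ is symmetric. Such a $\rho_w$ is then an equivalence.

**Definition 2.7.** A cover $M$ of $P$ is *$t$-faithful* for a family of systems if the following holds for every set $Y$ of at most $t$ nodes of $M$. There is a map $h:Y\cup\{\text{root}\}\to T(P)$, preserving types and the root, such that for every system in the family and each of its solutions $s$ on $T(P)$, the assignment $s\circ h$ extends to a solution on $M$.

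Note that one map $h$ must serve all systems. Families are always finite and non-empty, and $t\ge1$. Systems lift to any finite cover $P'$ of $P$, and lifting preserves reversibility. A $t$-faithful cover of $P'$ is then a $t$-faithful cover of $P$.

## 3 Limits of the finite model property

Our main result is the following classification.

**Theorem 3.1.** *Let $\mathcal K$ be a class of finite algebras and let $d\ge1$.*

1. *$\mathrm{UNFO}+\mathcal K$ has the finite model property if and only if all members of $\mathcal K$ are 1-orderless.*
2. *$\mathrm{BGNFO}_d+\mathcal K$ has it if and only if all members of $\mathcal K$ are $d$-orderless.*
3. *$\mathrm{BGNFO}+\mathcal K$ has it if and only if all members of $\mathcal K$ have Hagemann–Mitschke terms.*

Part 3 follows from part 2 and Lemma 2.3. We prove necessity in parts 1 and 2 now. Sufficiency occupies Sections 4–6.

### 3.1 Infinity axioms

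Let $\theta$ be an invariant preorder on a subset of $B^n$, with $(\bar a,\bar b)\in\theta$ and $(\bar b,\bar a)\notin\theta$. Let $\Theta$ name $\theta$, and let $G$ and $\mathit{Next}$ be base symbols. With $n$-tuples $\bar x,\bar y$, consider
$$\exists\bar x\,G(\bar x)\ \wedge\ \forall\bar x\bigl(G(\bar x)\to\exists\bar y\,(G(\bar y)\wedge \mathit{Next}(\bar x,\bar y)\wedge\Theta(\bar x,\bar y))\bigr)\ \wedge\ \forall\bar x\bar y\,\neg\bigl(\mathit{Next}(\bar x,\bar y)\wedge\Theta(\bar y,\bar x)\bigr).$$
This sentence is $n$-dimensional, and it is in UNFO when $n=1$.

For a model, take disjoint $n$-tuples $\bar c_0,\bar c_1,\dots$ of distinct elements. Let $G$ hold of each tuple and $\mathit{Next}$ of consecutive ones. Let $\Theta$ be induced by the valuations $v_l$, $l\ge0$, where $v_l(\bar c_i)=\bar a$ for $i\le l$ and $v_l(\bar c_i)=\bar b$ for $i>l$. Then $\Theta(\bar c_i,\bar c_{i+1})$ holds, while $v_i$ refutes $\Theta(\bar c_{i+1},\bar c_i)$.

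A finite model would contain a cycle of tuples in which each step satisfies $\mathit{Next}$ and $\Theta$. In an admissible structure $\Theta$ is transitive on tuples. So each step would satisfy $\Theta$ backwards too, contradicting the last conjunct. This proves necessity.

### 3.2 Every dimension matters

**Theorem 3.2.** *For every $d\ge1$ there is an algebra $\mathbf B$ with $d+2$ elements such that $\mathrm{BGNFO}_d+\{\mathbf B\}$ has the finite model property and $\mathrm{BGNFO}_{d+1}+\{\mathbf B\}$ does not.*

*Proof.* Let $B=\{0,\dots,d+1\}$. For each set $F$ of at most $d$ ordered pairs from $B$, take a ternary operation $m_F$ with
$$m_F(x,x,y)=y\quad\text{and}\quad m_F(x,y,y)=x\qquad\text{for }(x,y)\in F ,$$
and with value $0$ on all other triples. The two rules overlap only on constant triples, where they agree.

Let $\theta$ be an invariant preorder on tuples of length $n\le d$, and let $\bar a\,\theta\,\bar b$. Put $F=\{(a_i,b_i):i\le n\}$. Applied to the pairs $(\bar a,\bar a),(\bar a,\bar b),(\bar b,\bar b)$, the operation $m_F$ gives $(\bar b,\bar a)$. So $\mathbf B$ is $d$-orderless.

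The set $D=\prod_{i=1}^{d+1}\{0,i\}$ is invariant, since each operation returns $0$ or one of its arguments. No $m_F$ produces $\bar e=(1,\dots,d+1)$ from members of $D$. Indeed, coordinate $i$ would require a pair in $F$ which has its entries in $\{0,i\}$ and contains $i$, and these $d+1$ pairs would be distinct. Therefore
$$\{(\bar x,\bar y)\in D\times D:\ \bar y=\bar e\ \Rightarrow\ \bar x=\bar e\}$$
is invariant. It is a preorder which contains $(\bar e,\bar 0)$ but not $(\bar 0,\bar e)$. Now apply Theorem 3.1. ∎

### 3.3 Further examples

The first two algebras in the table of Section 1 have the term $x-y+z$, taken modulo $2$ and $m$ respectively. It is a Hagemann–Mitschke term by itself. So full BGNFO keeps the finite model property with any number of equivalences and linear attributes, over any mixture of moduli.

For the next two algebras, the non-empty invariant binary relations are $=$, $\ne$ and $B^2$, so these algebras are 1-orderless. They are not 2-orderless, because "$a\ne b$ implies $a'\ne b'$" is an invariant preorder on pairs. Hypercube betweenness is the relation "$x=z$ implies $y=x$", tested in every coordinate.

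On $\{0,1\}$ the only non-symmetric preorders are $\le$ and $\ge$. So for an algebra on $\{0,1\}$, UNFO has the finite model property exactly when some operation is not monotone.

Finally, Theorem 3.1 does not extend to infinite algebras. The algebra $(\mathbb Z;x-y+z)$ has a Hagemann–Mitschke term. Yet if $R$ names its invariant relation $y=x+1$, then $\forall x\exists y\,R(x,y)$ is satisfiable and has no finite model.

## 4 Finite cover theorem for mixing systems

A system is *mixing* if there is $r\ge1$ such that $\rho_w$ is full for all paths $w$ of length $r$. We treat this case first, as it contains the probabilistic part of the argument.

**Theorem 4.1.** *For every family of mixing systems on a finite graph $P$ and every $t$, there is a finite $t$-faithful cover of $P$.*

We begin with three preparations.

First, replace the family by its product, with tuples of states and coordinatewise relations. The product is mixing, say with constant $r$. A solution of one factor on $T(P)$ extends to a solution of the product. So a cover faithful for the product is faithful for the family.

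Second, passing to a finite cover, assume that the root $q_0$ has no incoming edges. In each cover the root is then the only node of type $q_0$. After increasing $t$ by one, we may treat the root as a member of $Y$, and it suffices that $h$ preserve types.

Third, let $P^+$ be $P$ with a new root $*$, a loop at $*$, and an edge from $*$ to $q_0$. Give $*$ one state, and give both new edges the full relation. The system remains mixing with constant $r$.

Let $n\ge2$ bound the sizes of the state sets. Choose the following parameters in order:

- $\delta=n^{-2t^2r}$;
- $\varepsilon>0$ with $n^{\varepsilon t}(1-\delta)<1$;
- a positive multiple $L$ of $r$ with $(1-n^{-nr})^{L/r}\le\varepsilon$;
- $\Lambda=(t+1)(L+tr)$ and $W=\Lambda-L$.

The order of these choices matters: $\delta$ does not depend on $W$.

### 4.1 Two ways of extending a solution

Let $U$ be a finite forest, each of whose trees is the unraveling of $P^+$ from some node, cut at depth $W$. Given states at the roots, the *random extension* proceeds downwards. Each node independently picks a uniformly random state among those allowed by the state of its parent. Call a node *deep* if its depth lies between $tr$ and $W$, inclusive.

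**Claim 4.2.** *Let $s$ be any solution on $U$, and let $Y$ be a set of at most $t$ deep nodes. Whatever the states at the roots, the random extension agrees with $s$ on $Y$ with probability at least $\delta$.*

*Proof.* Assume $Y\neq\emptyset$. Let $Z$ consist of $Y$ and its ancestors, and let $Z_i$ be the part of $Z$ at depth $i$. Then $|Z_i|\le t$, and at most $t-1$ nodes have two or more children in $Z$. Call $i$ *critical* if $i=0$, or if $Z_i$ contains such a branching node or a node of $Y$. There are at most $2t$ critical depths.

Let $i<i'$ be consecutive critical depths. The sets $Z_{i+1},\dots,Z_{i'}$ form at most $t$ disjoint paths. Condition on all choices down to depth $i$. The extension agrees with $s$ on $Z_{i'}$ with probability at least $n^{-tr}$ in both of the following cases.

- Suppose $i'-i\ge r$. Whatever the states at depth $i'-r$, mixing provides states for the at most $tr$ nodes of $Z_{i'-r+1},\dots,Z_{i'}$ which lead to the values of $s$.
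- Suppose $i'-i<r$ and the extension agrees with $s$ on $Z_i$. Then it suffices to follow $s$ at fewer than $tr$ nodes.

The least depth meeting $Y$ is at least $tr$, and at most $t$ gaps between critical depths precede it. One of these gaps has length at least $r$. Multiplying the bounds for this gap and all later ones gives at least $\delta$. ∎

The second way of extending is deterministic. A *rule* $f$ specifies, for each $1\le i\le L$ and each edge $e:q\to q'$ of $P^+$, a function $f_{i,e}:S_q\to S_{q'}$ contained in $\rho_e$. For a path $w=e_1\dots e_L$, let $f_w$ apply $f_{1,e_1},\dots,f_{L,e_L}$ in turn.

**Claim 4.3.** *For each path $w$ of length $L$, the fraction of rules $f$ for which $f_w$ is not constant is at most $\varepsilon$.*

*Proof.* In a uniformly random rule the functions $f_{i,e_i}$ are independent, and each is uniform on a set of at most $n^n$ functions. Cut $w$ into $L/r$ pieces of length $r$.

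Fix a state $c$ at the end of a piece. Every state at its start can reach $c$ along the piece. So there are functions along the piece which send states that can reach $c$ to states that can reach $c$. Their composition is constant. This choice has probability at least $n^{-nr}$, and one constant piece makes $f_w$ constant. ∎

### 4.2 The components

Let $X$ be the set of pairs $(f,i)$, where $f$ is a rule and $1\le i\le K$. The number $K$ is chosen below, and the constants $c_1,c_2$ do not depend on it. We shall construct one solution for each $x\in X$.

For a path $w$ of length $L$ from $q$ to $q'$, define $\Phi_w:S_q^X\to S_{q'}^X$ by
$$\Phi_w(\mathbf v)(f,i)=f_w(\mathbf v(f,i)).$$
Let $\Omega$ be the set of all pairs $(q',\Phi_w(\mathbf v))$, over all such $w$ and $\mathbf v$. By Claim 4.3, for fixed $w$ at most $\varepsilon|X|$ coordinates of $\Phi_w(\mathbf v)$ depend on $\mathbf v$. Hence
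$$|\Omega|\le c_1n^{\varepsilon|X|}.$$

For each $(q,\mathbf v)\in\Omega$, the *component* $C_{q,\mathbf v}$ is a fresh copy of the unraveling of $P^+$ from $q$, cut at depth $\Lambda$. Let $U$ be the forest of the nodes of depth at most $W$ in all components. Then $|U|\le c_2n^{\varepsilon|X|}$.

Independently for each $x=(f,i)\in X$, define a solution $s_x$ on the components as follows.

1. Give the root of $C_{q,\mathbf v}$ the state $\mathbf v(x)$.
2. Use the random extension down to depth $W$.
3. For $1\le l\le L$, use $f_{l,e}$ on the edges of type $e$ which lead to depth $W+l$.

There are at most $(n|U|)^t$ pairs consisting of a non-empty set $Y$ of at most $t$ deep nodes and the restriction to $Y$ of a solution on $U$. By Claim 4.2, the probability that some such pair is matched by no $s_x$ is at most
$$(n|U|)^t(1-\delta)^{|X|}\le(c_2n)^t\bigl(n^{\varepsilon t}(1-\delta)\bigr)^{|X|}.$$
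For large $K$ this is less than $1$. Fix such a $K$ and an outcome with the following property.

> $(\star)$ For every solution $s$ on $U$ and every set $Y$ of at most $t$ deep nodes, some $s_x$ agrees with $s$ on $Y$.

### 4.3 Joining the components

Let $u$ be a node of depth $\Lambda$ and type $q$, and put $\mathbf v=(s_x(u))_{x\in X}$. By step 3 we have $(q,\mathbf v)\in\Omega$. Delete $u$ and redirect its incoming edge to the root of $C_{q,\mathbf v}$.

Doing this for all such $u$ gives a finite directed graph $N$. Every $s_x$ is a solution on $N$. Every node has exactly one outgoing edge for each edge leaving its type. Every edge increases the depth by one modulo $\Lambda$.

Because of the loop at $*$, some component has a root of type $*$. From there, follow the loop several times and then the edge to $q_0$. This gives nodes $o_0,\dots,o_{\Lambda-1}$ of $N$, all of type $q_0$, with $o_i$ at depth $i$.

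Let the nodes of $M$ be the tuples
$$(o_0\cdot w,\dots,o_{\Lambda-1}\cdot w),$$
where $w$ is a path of $P$ from $q_0$. Edges act coordinatewise, and the root is $(o_0,\dots,o_{\Lambda-1})$. Then $M$ is a finite cover of $P$.

### 4.4 Correctness of the construction

Let $Y$ be a set of at most $t$ nodes of $M$. Each node of $M$ has one coordinate at each depth, so only $tr+L-1$ of its coordinates are not deep. Since $t(tr+L-1)<\Lambda$, there is an index $i$ such that $y_i$ is deep for all $y\in Y$.

The nodes of $U$ whose type is not $*$ form a forest. Each of its trees is an initial part of the unraveling of $P$ from some node. So there is a map $g$ from this forest to $T(P)$ which preserves types and edges. Put $h(y)=g(y_i)$.

Let $s$ be a solution on $T(P)$. Then $s\circ g$, together with the unique state at nodes of type $*$, is a solution on $U$. By $(\star)$, some $s_x$ agrees with it on $\{y_i:y\in Y\}$. The assignment $u\mapsto s_x(u_i)$ is a solution on $M$ which extends $s\circ h$. This proves Theorem 4.1. ∎

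## 5 Finite cover theorem for all reversible systems

A reversible system may carry information along arbitrarily long paths, as an equivalence class does. We remove such information by induction.

**Theorem 5.1.** *For every family of reversible systems on a finite graph $P$ and every $t$, there is a finite $t$-faithful cover of $P$.*

Number the systems $1,\dots,k$, and write $S^j_q$ and $\rho^j_e$ for their states and relations. Let $n$ bound the sizes of the state sets. With $t$ fixed, we use induction on
$$\mu=\max_q\sum_{j=1}^k\bigl(|S^j_q|-1\bigr),$$
over all finite graphs and families. When $\mu=0$, the argument below does not use the inductive assumption.

### 5.1 Inner edges and exit edges

We define a finite cover $P'$ of $P$ which watches the systems in turn. Its nodes are triples $(q,j,\pi)$, where $\pi$ maps $S^j_q$ onto $\{1,\dots,c\}$ for some $c$. The fibres of $\pi$ are its *classes*. The root consists of the root of $P$, the index $1$ and a bijective $\pi$. We keep only reachable triples.

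Consider a triple $(q,j,\pi)$ and an edge $e:q\to q'$. Let $I_b$ be the image of $\pi^{-1}(b)$ under $\rho^j_e$. The sets $I_1,\dots,I_c$ are non-empty and cover $S^j_{q'}$. The edge of type $e$ is defined by cases.

1. If $c\ge2$ and the $I_b$ are pairwise disjoint, it leads to $(q',j,\pi')$ with $\pi'^{-1}(b)=I_b$.
2. If $c\ge2$ and they are not pairwise disjoint, it leads to $(q',j,\pi')$, where the classes of $\pi'$ form the finest partition with each $I_b$ inside a class. There are fewer than $c$ classes.
3. If $c=1$, it leads to $(q',j',\pi')$, where $j'$ follows $j$ cyclically and $\pi'$ is bijective.

In cases 2 and 3 the classes are numbered in any fixed way. Edges of kind 1 are *inner*. The others are *exit* edges.

**Claim 5.2.** *There is $r\ge1$ such that $\rho^j_w$ is full for every $j$ and every path $w$ of $P'$ with at least $r$ exit edges.*

*Proof.* View a relation as a bipartite graph, and call it *linked* if that graph is connected.

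Let $\rho$ and $\rho'$ be composable subdirect relations. If a set $Z$ on the right side of $\rho$ lies in one connected component of $\rho$, then its $\rho'$-image lies in one component of $\rho\rho'$. Indeed, two states with a common $\rho$-predecessor have non-empty $\rho'$-images, and both images are adjacent to that predecessor in $\rho\rho'$. By this observation and its mirror image, a composition of subdirect relations with a linked factor is linked.

A *$j$-round* is a part of a path which starts just after an edge of kind 3 leading to index $j$, and ends just before the next edge of kind 3. During a $j$-round, each class of the current $\pi$ lies in one component of the $j$-th relation of the part traversed so far. This is clear at the start, and the observation shows that it is preserved. At the end there is one class. So the $j$-th relation of a $j$-round is linked.

Among any $n$ consecutive exit edges of a path, one is of kind 3. Hence a path with enough exit edges can be cut into any prescribed number of non-empty pieces, each containing a $j$-round for every $j$.

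Fix $j$. Colour each pair of cut points by its two nodes of $P'$, in path order, and by the $j$-th relation between them. There are finitely many colours. With enough pieces, Ramsey's theorem gives three cut points whose three pairs have one colour.

The subpath between the first two is then closed, and its relation is idempotent and linked. By reversibility this relation is an equivalence, and a linked equivalence is full. Hence $\rho^j_w$ is full. ∎

### 5.2 The blocks

For a node $a$ of $P'$, let $P'_a$ be the graph with root $a$ formed by the nodes reachable from $a$ along inner edges, together with their inner edges.

**Claim 5.3.** *Each $P'_a$ has a finite cover $N_a$ which is $t$-faithful for the restrictions of the $k$ systems.*

*Proof.* Let $a=(q,j,\pi)$ have $c$ classes. If $c=1$, then $P'_a$ is one node without edges, and we take $N_a=P'_a$.

Let $c\ge2$. All nodes of $P'_a$ have the same $j$ and $c$. On $P'_a$, the $j$-th system is the disjoint union of $c$ systems, where the $b$-th consists of the classes numbered $b$.

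Each of these is reversible. Indeed, suppose $w$ is closed and the $b$-th part of $\rho^j_w$ is idempotent. Some positive power of $\rho^j_w$ is idempotent, hence symmetric, and it has the same $b$-th part.

Replace the $j$-th system by these $c$ systems. At every node the sum defining $\mu$ falls by $c-1$, so the inductive assumption gives a finite $t$-faithful cover. Every solution of the $j$-th system on $T(P'_a)$ stays within one part. So the cover is faithful for the original family too. ∎

We call the $N_a$ *blocks*. Faithfulness applied to $Y=\{u\}$ gives the following.

> $(\dagger)$ For each node $u$ of $N_a$ there is a path $w$ of $P'_a$, from $a$ to the type of $u$, such that for each $j$ every pair in $\rho^j_w$ is taken at $(\text{root},u)$ by a solution on $N_a$.

In particular, every state at every node of a block occurs in some solution on that block.

### 5.3 Joining the blocks

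Define a graph $Q$ on the nodes of $P'$, with the same root. For each node $u$ of $N_a$ and each exit edge $e$ from the type of $u$ to a node $a'$, it has an edge $(u,e)$ from $a$ to $a'$. Keep only the reachable part.

Define the $j$-th system on $Q$ as follows. Its states at $a$ are the solutions of the $j$-th system on $N_a$. The edge $(u,e)$ relates $s$ to $s'$ when $(s(u),s'(\text{root}))\in\rho^j_e$. By $(\dagger)$ these relations are subdirect.

These systems are mixing. Take a path $(u_0,e_0),\dots,(u_{r-1},e_{r-1})$ of $Q$, with $r$ from Claim 5.2, and states $s,s'$ at its ends. For $0<i<r$, let $w_i$ be given by $(\dagger)$ for $u_i$. The path
$$e_0w_1e_1\cdots w_{r-1}e_{r-1}$$
of $P'$ has $r$ exit edges. So its relation contains $(s(u_0),s'(\text{root}))$. By $(\dagger)$, the intermediate pairs of states extend to solutions on the intermediate blocks. Thus $s$ is related to $s'$.

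Theorem 4.1 now gives a finite $t$-faithful cover $H$ of $Q$.

For any cover $J$ of $Q$, form $J^\flat$ by replacing each node of type $a$ with a copy of $N_a$. An edge of type $(u,e)$ becomes an edge of type $e$ from the copy of $u$ to the root of the target block. Then $J^\flat$ is a cover of $P'$, and solutions on $J^\flat$ correspond exactly to solutions on $J$. We put $M=H^\flat$.

### 5.4 Correctness of the construction

Let $Y$ be a set of at most $t$ nodes of $M$. Apply the faithfulness of $H$ to the blocks which meet $Y$. This gives a map
$$h_1:Y\cup\{\text{root}\}\to T(Q)^\flat ,$$
preserving types and the root, such that $s'\circ h_1$ extends to a solution on $M$ for every solution $s'$ on $T(Q)^\flat$. It therefore suffices to show that $T(Q)^\flat$ is $t$-faithful, and to compose the two maps.

So let $Y'$ be a set of at most $t$ nodes of $T(Q)^\flat$. Call a block *relevant* if it is the root block, or if it or one of its descendants meets $Y'$. For a relevant block $\beta$, let $Y_\beta$ consist of its nodes in $Y'$ and its nodes with an edge to a relevant child. These nodes can be charged to distinct members of $Y'$, so $|Y_\beta|\le t$.

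Going downwards, we assign to the root of each relevant block $\beta$ a node $z_\beta$ of $T(P')$ of the same type. We start by assigning the root to the root. Suppose $z_\beta$ is defined and has type $a$. The nodes reachable from it by inner edges form a copy of $T(P'_a)$. Faithfulness of $N_a$ gives a map $h_\beta$ from $Y_\beta$ and the root of $\beta$ into this copy. If a relevant child $\beta'$ is attached at $u$ by an edge of type $e$, put $z_{\beta'}=h_\beta(u)\cdot e$. Let $h_2$ be the union of the maps $h_\beta$.

Let $s$ be a solution of one of the systems on $T(P')$. On each relevant block $\beta$, extend $s\circ h_\beta$ to a solution. These solutions satisfy the edges between relevant blocks, since $h_2$ maps each such edge to an edge of the same type. The relations on $Q$ are subdirect, so the assignment extends downwards to all other blocks. We obtain a solution on $T(Q)^\flat$ which extends $s\circ h_2$. This proves Theorem 5.1. ∎

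## 6 From covers to finite models

Fix a sentence $\varphi$ in the normal form (1). Let $d$ bound the arities of the $G_i$, and let $\ell$ bound the number of variables in each conjunct.

### 6.1 Tree-like models

A *bag* is a $\sigma$-structure $\mathfrak D$ with domain $D\subseteq\{1,\dots,\ell\}$, together with non-empty sets $S^j\subseteq B_j^D$ which induce its $\sigma_j$-relations. There are finitely many bags.

A *$\varphi$-graph* is a graph with a bag $(\mathfrak D_u,(S^j_u)_j)$ at each node $u$, subject to three conditions.

- **(g1)** The bag at the root satisfies $\exists\bar y\,\varphi_0$.
- **(g2)** The edges leaving $u$ are indexed by the pairs $(i,\bar a)$ with $\mathfrak D_u\models G_i(\bar a)$. For the edge $e:u\to u'$ with index $(i,\bar a)$, let $F_e$ be the set of entries of $\bar a$. Then $F_e\subseteq D_{u'}$ and $\mathfrak D_{u'}\models\exists\bar y\,\varphi_i(\bar a,\bar y)$.
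- **(g3)** For each edge $e:u\to u'$, we have $\mathfrak D_u{\restriction}F_e=\mathfrak D_{u'}{\restriction}F_e$, and $S^j_u{\restriction}F_e=S^j_{u'}{\restriction}F_e$ for all $j$.

Every cover of a $\varphi$-graph is a $\varphi$-graph. On a $\varphi$-graph we have systems $\mathcal S^1,\dots,\mathcal S^k$. The states of $\mathcal S^j$ at $u$ are $S^j_u$, and an edge $e$ relates the states which agree on $F_e$. These relations are subdirect by (g3).

A $\varphi$-graph $M$ defines a structure $\mathfrak A(M)$. Its elements are the classes $[u,a]$ of pairs with $a\in D_u$, under the equivalence generated by identifying $(u,a)$ with $(u',a)$ whenever $e:u\to u'$ and $a\in F_e$. Its base facts are the images of the base facts of the bags. Its $\sigma_j$-relations are induced by the valuations
$$[u,a]\mapsto s(u)(a),\qquad s\text{ a solution of }\mathcal S^j\text{ on }M .$$
We use this definition only when each $\mathcal S^j$ has a solution on $M$, as it does on a tree. The structure is then admissible. Each map $a\mapsto[u,a]$ is an injective homomorphism from $\mathfrak D_u$ to $\mathfrak A(M)$.

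**Lemma 6.1.** *If the $\varphi$-graph $T$ is a tree, each map $a\mapsto[u,a]$ is an embedding of $\mathfrak D_u$ into $\mathfrak A(T)$.*

*Proof.* Suppose a base fact about elements of the bag at $u$ comes from the bag at $u'$. Its arguments lie in $F_e$ for every edge between $u$ and $u'$. By (g3), it holds in $\mathfrak D_u$. A $\sigma_j$-atom which is false in $\mathfrak D_u$ is refuted by a state in $S^j_u$, and this state extends to a solution on $T$. ∎

A *$\varphi$-tree* is a $\varphi$-graph $T$ which is a tree and satisfies $\mathfrak A(T)\models\forall\bar z\,\neg\psi$.

A *drift* in $T$ consists of an index $j$, a relation $\rho$ which is idempotent and not symmetric, and an infinite sequence of nodes $u_0,u_1,\dots$. Each $u_{i+1}$ must be a proper descendant of $u_i$, and the path between them must have relation $\rho$ in $\mathcal S^j$. We call $T$ *balanced* if it has no drift.

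**Lemma 6.2.** *Let $\mathfrak A$ be a model of $\varphi$. If $\mathfrak A$ is finite, or if all $\mathbf B_j$ are $d$-orderless, then there is a balanced $\varphi$-tree.*

*Proof.* Let $V_j$ induce the $\sigma_j$-relations of $\mathfrak A$. Close $V_j$ under the pointwise operations of $\mathbf B_j$. By invariance, this does not change the induced relations.

We build $T$ together with injections $g_u:D_u\to A$. At the root, $g_u$ enumerates witnesses for $\varphi_0$. For the child $u'$ of $u$ with index $(i,\bar a)$, choose witnesses for $\varphi_i$ at $g_u(\bar a)$. Let $g_{u'}$ agree with $g_u$ on $\bar a$ and give other names to the remaining witnesses. Let $\mathfrak D_u$ be the structure for which $g_u$ is an embedding, and put
$$S^j_u=\{v\circ g_u:v\in V_j\}.$$
Conditions (g1)–(g3) hold.

The map $[u,a]\mapsto g_u(a)$ is a homomorphism from $\mathfrak A(T)$ to $\mathfrak A$. For $\sigma_j$-atoms this is because each $v\in V_j$ gives a solution $u\mapsto v\circ g_u$. By Lemma 6.1 the map is a partial isomorphism on each bag. The arguments of a true guard lie in one bag. So Lemma 2.5 shows that $T$ is a $\varphi$-tree.

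Suppose that $j,\rho,u_0,u_1,\dots$ form a drift. We show that $\rho$ is symmetric, which is a contradiction.

*Case 1: $\mathfrak A$ is finite.* Two of the $u_i$ have the same map $g_{u_i}$. Let $z_0,\dots,z_n$ be the path between them. Its relation is $\rho$. Form the directed graph on the pairs $(i,s)$, with $i$ taken modulo $n$ and $s\in S^j_{z_i}$, whose arcs are given by the edge relations. Each $v\in V_j$ gives a directed cycle $C_v$ through the points $(i,v\circ g_{z_i})$.

Every arc leads from some $(i,v\circ g_{z_i})$ to some $(i+1,v'\circ g_{z_{i+1}})$, where $v$ and $v'$ agree on the elements shared along that edge. Exchanging $v$ and $v'$ gives an arc from $C_{v'}$ to $C_v$. So every arc lies on a directed cycle.

If $(s,s')\in\rho$, there is therefore a non-empty directed walk from $(0,s')$ to $(0,s)$. Its length is a multiple of $n$. Hence $(s',s)$ lies in a positive power of $\rho$, which is $\rho$.

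*Case 2: $\mathbf B_j$ is $d$-orderless.* All state sets are invariant, and hence so is $\rho$. Let $F=F_e$ for the first edge $e$ of the path from $u_0$ to $u_1$. Then $|F|\le d$, and whether $(s,s')\in\rho$ depends on $s$ only through $s{\restriction}F$. Consequently
$$\theta=\{(s{\restriction}F,\ s'{\restriction}F):(s,s')\in\rho\}$$
is transitive. It is also invariant and subdirect on $S^j_{u_0}{\restriction}F$. By Lemma 2.2 it is an equivalence.

Let $(s,s')\in\rho$, and choose $s_0$ with $(s_0,s)\in\rho$. The restrictions of $s_0,s,s'$ to $F$ are all $\theta$-equivalent. So there is $s_1$ with $(s',s_1)\in\rho$ and $s_1{\restriction}F=s_0{\restriction}F$. Then $(s_1,s)\in\rho$, and transitivity gives $(s',s)\in\rho$. ∎

### 6.2 Regular tree-like models

We use two theorems of Rabin about the full infinite tree of a fixed finite degree, labelled from a finite alphabet. Satisfiability of monadic second-order (MSO) sentences over such trees is decidable [18]. Every satisfiable sentence holds in a tree with finitely many non-isomorphic subtrees [19].

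**Lemma 6.3.** *It is decidable whether a balanced $\varphi$-tree exists. If one exists, then there is one which is the unraveling of a finite $\varphi$-graph.*

*Proof.* Use the pairs $(i,\bar a)$ as directions. Label nodes by bags, with an extra label for absent nodes. We check that the balanced $\varphi$-trees are effectively MSO-definable.

Conditions (g1)–(g3) are local. The equality $[u,a]=[u',a']$ says that $a=a'$ and that $a\in F_e$ for all edges between $u$ and $u'$. A solution is a colouring with finitely many colours, subject to local conditions, so MSO can quantify over solutions. Thus all atoms of $\mathfrak A(T)$ are definable, and so is $\forall\bar z\,\neg\psi$.

The relation of a path is computed by a finite automaton. The nodes of a drift can be given by one set variable, and there are finitely many choices of $j$ and $\rho$. So being balanced is definable.

Now apply Rabin's theorems. In a tree with finitely many non-isomorphic subtrees, identifying nodes with isomorphic subtrees gives the finite $\varphi$-graph. ∎

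### 6.3 The finite model

**Lemma 6.4.** *If there is a balanced $\varphi$-tree, then $\varphi$ has a finite model.*

*Proof.* By Lemma 6.3, take a finite $\varphi$-graph $P$ such that $T=T(P)$ is a balanced $\varphi$-tree. The systems $\mathcal S^j$ on $P$ are reversible, since repeating an offending closed path would give a drift in $T$.

For each name $a\le\ell$, add a system $\mathcal E^a$ with states $\{0,1\}$ at every node. Its relation is the identity on edges with $a\in F_e$, and is full on the others. This system is reversible. In any cover, for $a\in D_u\cap D_{u'}$, we have $[u,a]=[u',a]$ exactly when every solution of $\mathcal E^a$ takes the same value at $u$ and $u'$.

Let $t\ge2$ be at least the number of variables of $\psi$ plus the number of its atoms. By Theorem 5.1, $P$ has a finite cover $M$ which is $t$-faithful for all the $\mathcal S^j$ and $\mathcal E^a$. Each system has a solution on $M$, so $\mathfrak A(M)$ is a finite admissible structure.

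Given a set $Y$ of at most $t$ nodes, take $h$ from Definition 2.7 and put
$$\hat h([u,a])=[h(u),a]\qquad(u\in Y).$$
This is well defined, by faithfulness for $\mathcal E^a$. It preserves the base facts which come from bags in $Y$. It also preserves $\sigma_j$-atoms. Indeed, if a solution $s$ on $T$ refutes the image of an atom, then an extension of $s\circ h$ to $M$ refutes the atom itself.

Next, every bag embeds into $\mathfrak A(M)$. Suppose an atom holds of elements of the bag at $u$. Let $Y$ contain $u$ and, for a base atom, a node from which the fact comes. The image of the atom holds in $\mathfrak A(T)$. By Lemma 6.1, the atom holds in $\mathfrak D_{h(u)}=\mathfrak D_u$.

Together with (g1) and (g2), this shows that $\mathfrak A(M)$ satisfies all conjuncts of (1) except possibly the last. It also shows that $\hat h$ is always a partial isomorphism on each bag in $Y$.

Suppose $\mathfrak A(M)\models\psi(\bar c)$. For each entry of $\bar c$, put into $Y$ a node whose bag contains it. For each base atom of $\psi$ true at $\bar c$, put into $Y$ a node from which it comes. Then $|Y|\le t$. Lemma 2.5 gives $\mathfrak A(T)\models\psi(\hat h(\bar c))$, which is impossible. So $\mathfrak A(M)\models\varphi$. ∎

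*Proof of sufficiency in Theorem 3.1.* Take a satisfiable sentence of $\mathrm{BGNFO}_d$, or of UNFO with $d=1$, whose algebras are $d$-orderless. Lemma 2.4 gives a normal form in which the $G_i$ have arity at most $d$. Lemma 6.2 gives a balanced tree, and Lemma 6.4 gives a finite model. ∎

### 6.4 Finite satisfiability

The same lemmas apply to algebras which do have invariant orders.

**Theorem 6.5.** *Finite satisfiability is decidable for BGNFO over arbitrary finite algebras, where the sets $B_j$ and the named relations are listed in the input.*

*Proof.* By Lemmas 6.2 and 6.4, a normal form sentence $\varphi$ has a finite model if and only if there is a balanced $\varphi$-tree. Apply Lemmas 2.4 and 6.3. ∎

This covers arbitrary transitive relations. On the algebra $\{0,1,2\}$ without operations, the relation "$x=0$ or $y=2$" is transitive, so every relation induced from it is transitive. Conversely, a transitive relation $R$ on $A$ is induced by the valuations $v_a$, $a\in A$, defined as follows. Put $v_a(b)=2$ if $R(a,b)$. Otherwise put $v_a(b)=1$ if $b=a$, and $v_a(b)=0$ if $b\ne a$.

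## 7 Conclusion

For data from powers of finite algebras, with all invariant relations available, the sentence of Section 3.1 accounts for every failure of the finite model property. The finite model theorem of [10] extends to exactly the 1-orderless algebras. Dimension one can be replaced by full guarded negation exactly when the algebras have Hagemann–Mitschke terms, and each intermediate dimension has its own boundary.

Two questions remain. Does UNFO over a fixed 1-orderless algebra always have models of doubly exponential size? And what is the criterion when only a prescribed finite set of invariant relations may be named?
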